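# The Memory Cost of Semiparametric Efficiency in Finite Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much memory is needed to attain the efficiency bound of Xie, Yang and Zhang (2023) for off-policy evaluation in linear Markov decision processes (MDPs). We start from any finite linear MDP with positive transition probabilities, known rewards, and a known data distribution with invertible feature covariance. We replicate its states to form a large state space $\mathcal S$ and study the local minimax variance over relabelings of the states. An estimator keeps $B$ bits and makes $p$ passes, in a fixed order, over $n$ i.i.d. transitions, where $n/|\mathcal S|\to\infty$ and $B/\log n\to\infty$.

If $pB=o(|\mathcal S|)$, the optimal variance is exactly the efficiency bound of the model that merges next states with equal target-policy features. If $pB$ exceeds an explicit multiple of $|\mathcal S|$, it is exactly the original bound. The two bounds can differ by any factor in dimension three. On an explicit family we determine the trade-off between them up to factors polylogarithmic in $|\mathcal S|/(pB)$. We also show that limited memory can raise the sample complexity from nearly $1/\varepsilon$ to $1/\varepsilon^2$.

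## 1. Introduction

Off-policy evaluation (OPE) estimates the value of a target policy from transitions logged under another policy. Linear MDPs make the task tractable on large state spaces. With a known $d$-dimensional feature map, least-squares temporal difference learning (Bradtke & Barto, 1996) converges at the $\sqrt n$ rate while storing only $O(d^2)$ numbers.

Linearity has a second benefit. Xie et al. (2023) computed the semiparametric efficiency bound of the linear model, showed that it improves on the nonparametric bound of Kallus & Uehara (2022), and gave an estimator that attains it under nuisance conditions. Their influence function has an unusual property: it weights each transition by a matrix $\Delta(s')^{-1}$ attached to the individual next state. The features of $s'$ do not determine this matrix. Storing it for every state gives up the first benefit of linearity.

One might hope to avoid the storage by sketching, by collecting more data, or by replaying the data many times. This leads to our question:

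> *How close to the efficiency bound of a linear MDP can an estimator come when its memory is much smaller than the state space?*

We answer it for replicated versions of any finite linear MDP with positive transitions and invertible feature covariance. The rewards and the data distribution are known, and all passes read the data in the same order. The asymptotic statements assume $n/|\mathcal S|\to\infty$ and $B/\log n\to\infty$.

- **An exact bound for small memory.** When $pB=o(|\mathcal S|)$, no estimator improves on the best one that sees next states only through their features (Theorem 3.1). The number of passes may grow, and $n$ may exceed every power of $|\mathcal S|$.
- **Matching estimators.** That variance is attained in one pass with $O(\log n)$ bits. The bound of Xie et al. is attained once $pB$ exceeds an explicit multiple of $|\mathcal S|$ (Theorem 4.1 and Corollary 4.2).
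- **The size of the loss.** On an explicit family, the variance is inflated by a factor of about $|\mathcal S|/(pB)$ until it reaches the features-only bound (Theorem 5.2 and Corollary 5.3). In constant dimension, this gives a nearly quadratic gap in sample complexity (Corollary 5.4).

### 1.1. Additional Related Work

**Model-free and model-based methods.** OPE with linear features is analyzed by Duan et al. (2020) and, with variance weighting, by Min et al. (2021). Strehl et al. (2006) define model-free algorithms by their space usage. Sun et al. (2019) define them by restricted access to states and prove an exponential separation in that sense. Tu & Recht (2019) and Cheikhi & Russo (2024) compare the variances of particular evaluation methods. In our setting, restricting space and restricting access lead to the same optimal variance.

**Estimation with bounded memory.** Memory–sample trade-offs are known for sparse regression (Steinhardt & Duchi, 2015), parity learning (Raz, 2016), distribution testing (Diakonikolas et al., 2019) and mean estimation (Wu et al., 2026). Braverman et al. (2024) develop multi-pass lower bounds for stochastic streams. Closest in form to Theorem 5.2 is a recent bound for streaming entropy estimation (arXiv:2612.32352), in which the cost of accuracy grows with the ratio of alphabet size to memory. Its proof also reveals hidden variables to the decoder. These works establish orders of magnitude. Efficiency is a question about the leading constant, which we obtain for a growing number of passes.

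**Communication complexity.** Additivity of Fisher information over the players of a protocol appears in Barnes et al. (2020). Hadar et al. (2019) bound the information about a correlation by the number of bits exchanged, which is the two-party phenomenon behind Theorem 3.1. We use the cut-and-paste identity from the disjointness bound of Bar-Yossef et al. (2004), and the prefix–suffix conditioning of direct-sum proofs (Braverman & Rao, 2014). Our main technical step is a projection inequality (Lemma A.2) that combines these tools and remains effective when some transitions are very rare.

## 2. Preliminaries

**Linear MDPs.** A *base MDP* has a finite state set $\mathcal Y$ with $|\mathcal Y|\ge2$, a finite action set, and a discount factor $\gamma\in(0,1)$. We write $x$ for a state-action pair. Transitions and rewards are
$$P(y\mid x)=\phi(x)^\top\nu(y),\qquad R(x)=\phi(x)^\top\omega,\qquad \sum_y\nu(y)=\mathbf 1_d .$$
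A sample consists of $x\sim\mu$ and $y\sim P(\cdot\mid x)$. The features, $\omega$, $\mu$, the target policy $\pi^e$ and the initial distribution are known. Only $\nu$ is unknown. The following assumption is in force throughout.

**Assumption 2.1.** Each $\phi(x)$ is a probability vector, $\Sigma=\mathbb E_\mu[\phi\phi^\top]$ is invertible, and $P(y\mid x)>0$ for all $x,y$.

**Off-policy evaluation.** Let $\phi_{\pi^e}(y)=\sum_a\pi^e(a\mid y)\phi(y,a)$, and let $\Phi_0$ be its mean under the initial distribution. Put $A=\sum_y\nu(y)\phi_{\pi^e}(y)^\top$. The nonzero eigenvalues of $A$ are those of the target policy's transition matrix, so $I-\gamma A$ is invertible. The target value, the value function and the discounted feature sum are
$$v=\Phi_0^\top(I-\gamma A)^{-1}\omega,\quad V(y)=\phi_{\pi^e}(y)^\top(I-\gamma A)^{-1}\omega,\quad \Phi^\top=\Phi_0^\top(I-\gamma A)^{-1}.$$

**The efficiency bound.** For $f:\mathcal Y\to\mathbb R$, define
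$$\Delta(y)=\sum_x\mu(x)\frac{\phi(x)\phi(x)^\top}{P(y\mid x)},\qquad P_\Delta(f)=\sum_yf(y)\Delta(y)^{-1},\qquad C_f=P_\Delta(f)P_\Delta(1)^{-1},$$
$$\psi_f(x,y)=\{f(y)I-C_f\}\frac{\Delta(y)^{-1}\phi(x)}{P(y\mid x)}.$$

**Theorem 2.2** (Xie et al., 2023, transition part of Theorem 3.4)**.** *The efficient influence function for $v$ is $\psi_{\rm eff}=\gamma\Phi^\top\psi_V$, and the efficiency bound is*
$$\mathcal V=\mathbb E[\psi_{\rm eff}^2]=\gamma^2\Phi^\top\{P_\Delta(V^2)-P_\Delta(V)P_\Delta(1)^{-1}P_\Delta(V)\}\Phi. \tag{1}$$

We do not impose the norm conditions in their Assumption 3.2. Appendix A.1 verifies the properties of $\psi_{\rm eff}$ that we use.

**Estimators with bounded memory.** A *$(p,B)$-estimator* reads the $n$ samples $p$ times in their given order and keeps a state in $\{0,1\}^B$ between samples. Each update may be any function of the state, the current sample, its position, the pass number and an independent random seed. The output is a function of the final state and the seed. Computation and the seed are free.

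## 3. Semiparametric Efficiency with Bounded Memory

Call $\kappa(y)=\phi_{\pi^e}(y)$ the *type* of $y$. The *merged model* records only the type of the next state, and has coefficients $\bar\nu(\kappa)=\sum_{y:\kappa(y)=\kappa}\nu(y)$. Merging preserves $A$ and $\Phi$, and $V$ is a function of the type. Applying the formulas of Section 2 to $\bar\nu$ therefore defines $\bar\psi_f$, $\bar\psi_{\rm eff}$ and a bound $\bar{\mathcal V}$. Appendix A.1 shows that
$$\bar{\mathcal V}=\mathcal V+\mathbb E[(\bar\psi_{\rm eff}-\psi_{\rm eff})^2]. \tag{2}$$

We next enlarge the state space to $\mathcal S=\mathcal Y\times[N]$. The state $(y,i)$ has the features and target policy of $y$. The data and initial distributions are spread uniformly over $i$. Let $G$ be the group of type-preserving permutations of $\mathcal Y$. For a *relabeling* $z\in G^N$, set
$$\nu_z(y,i)=\nu(z_i^{-1}y)/N .$$
The quantities $v$, $\mathcal V$ and $\bar{\mathcal V}$ are the same for every $N$ and $z$. Relabeling prevents an estimator from having the role of each state built in.

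Let $\mathcal F_N(r)$ consist of the coefficients $\xi$ of linear MDPs on $\mathcal S$ that satisfy $\max_sN\|\xi(s)-\nu_z(s)\|_2\le r$ for some $z$. A *regime with budget* $\beta\in[0,\infty]$ is a sequence $(N,p,B)$, indexed by $n$, with
$$n/|\mathcal S|\to\infty,\qquad B/\log n\to\infty,\qquad pB/|\mathcal S|\to\beta .$$
The lower local minimax variance is
$$\mathcal R^-=\lim_{r\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\hat v}\ \sup_{\xi\in\mathcal F_N(r)}n\,\mathbb E_\xi[(\hat v-v(\xi))^2],$$
where $\hat v$ ranges over $(p,B)$-estimators. Define $\mathcal R^+$ in the same way with $\limsup$. As usual for a local minimax risk, the estimator may depend on the base MDP.

**Theorem 3.1.** *For every base MDP satisfying Assumption 2.1, there is a constant $K>0$ such that every regime with budget $\beta$ has*
$$\mathcal R^-\ \ge\ \max\Big\{\mathcal V,\ \frac{\bar{\mathcal V}}{1+K\sqrt\beta}\Big\}.$$

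Appendix A.3 contains the proof. Its idea is to cut the data into blocks of length $L$, with $pB\ll L\ll N$. Few samples in a block share a copy index $i$, so the block says little about the labels of its own states. The remaining data may determine all the labels, but only $2pB$ bits cross the block's boundary. We show that these bits add $O(pB)$ to the Fisher information, which is negligible compared with $L$.

*Remark 3.2.* If $\mu$ charges exactly $d$ distinct feature vectors, as in the tabular case, then $\Delta(y)^{-1}\phi(x)/P(y\mid x)$ does not depend on $y$ on the support of $\mu$, and $\bar{\mathcal V}=\mathcal V$. The gap comes from the overidentifying restrictions of the linear model.

*Remark 3.3.* Our lower bounds remain valid with independent reward noise, because an estimator can simulate that noise from its seed. The additional reward term in the bound of Xie et al. tends to zero with the noise variance.

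## 4. Efficient Estimation with Bounded Memory

Let $H(x,y)$ be the $d\times d$ matrix whose columns are $\psi_f(x,y)$, as $f$ ranges over the coordinates of $\phi_{\pi^e}$. Write $A_\xi$ for the matrix $A$ under $\xi$. For every type-preserving map $\lambda:\mathcal S\to\mathcal Y$ and every $\xi$,
$$\mathbb E_\xi[H(x,\lambda(s'))]=A_\xi-A. \tag{3}$$
Wrong labels thus cause no bias. Moreover, (3) is additive over next states, so different sets of states can be handled at different times.

Fix a function $\tilde v$ with bounded first and second derivatives that equals $A'\mapsto\Phi_0^\top(I-\gamma A')^{-1}\omega$ near $A$.

**Algorithm 1: Chunked one-step estimator**

**Input:** the data, the base MDP, and integers $q,m,U$.

1. Split $\mathcal S$ into $pq$ chunks $\mathcal S_{e,j}$ of nearly equal size. Split each chunk into $U$ nearly equal parts.
2. Split the data into $q$ segments of length $\lfloor n/q\rfloor$. Each segment has $U$ training windows of $mN$ samples, followed by $n'=\lfloor n/q\rfloor-UmN$ evaluation samples.
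3. In pass $e$ and segment $j$:
   - In window $u$, count each pair $(x,s)$ with $s$ in part $u$ of $\mathcal S_{e,j}$, capping counts at $m$. Among states $y$ of the same type as $s$, let $\lambda(s)$ minimize the Euclidean distance from $(\mathrm{count}(x,s)/m)_x$ to $(\mu(x)P(y\mid x))_x$. Then erase the counts.
   - For each evaluation sample with $s'\in\mathcal S_{e,j}$, increment a counter $n(x,\lambda(s'))$.
   - At the end of the segment, erase the labels.

**Output:** $\tilde v(\hat A)$, where $\hat A=A+\frac1{n'}\sum_{x,y}n(x,y)H(x,y)$.

**Theorem 4.1.** *Under Assumption 2.1, every regime has $\mathcal R^+\le\bar{\mathcal V}$, and one pass with $O(\log n)$ bits suffices for this bound. If $\beta>0$, Algorithm 1 gives*
$$\mathcal R^+\le\Big(1+\Big\lfloor\frac{\log_2|\mathcal Y|}{\beta}\Big\rfloor\Big)\mathcal V .$$

The proof is in Appendix B. Together with Theorem 3.1, it determines the variance on both sides of the threshold $pB\asymp|\mathcal S|$.

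**Corollary 4.2.** *Under Assumption 2.1, $\mathcal R^-=\mathcal R^+=\bar{\mathcal V}$ in every regime with $\beta=0$. In every regime with $\beta>\log_2|\mathcal Y|$, we have $\mathcal R^-=\mathcal R^+=\mathcal V$.*

## 5. The Trade-off between Memory and Variance

We now construct instances on which the factor $1/\beta$ in Theorem 4.1 is essentially necessary. Fix $J\ge2$ and $0<\theta\le1/(2J)$. The base MDP $\mathcal M_{J,\theta}$ has states $\{0\}\cup[J]$, initial state $0$ and discount $1/2$. Its features lie in $\mathbb R^{J+1}$, with basis $e_0,\dots,e_J$, and $\omega=e_1$.

The target policy always plays an action $a_0$. The other actions are *probes* $(j,\tau)\in[J]\times\{1/2,1\}$, and $\mu$ is uniform over states and probes. The features are
$$\phi(0,a_0)=e_0,\qquad\phi(y,a_0)=e_1\ \ (y\ne0),\qquad\phi(y,(j,\tau))=(1-\tau)e_0+\tau e_j .$$
For $y\in[J]$, coordinates $0$ and $y$ of $\nu(y)$ equal $\theta/J$, and the other coordinates equal $1/(2J)$. The vector $\nu(0)$ is fixed by normalization.

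Each state $y\in[J]$ is rare under the two probes with $j=y$. Those probes estimate its probability under $e_0$ with small variance. To use them, the estimator must know which probes belong to which state.

**Proposition 5.1.** *The MDP $\mathcal M_{J,\theta}$ satisfies Assumption 2.1, and*
$$\lambda_{\min}(\Sigma)\ge\frac1{12J},\qquad \mathcal V\le49J\theta,\qquad\frac1{18}\le\bar{\mathcal V}\le81 .$$
*In particular, $\bar{\mathcal V}/\mathcal V$ is unbounded for $d=3$, with the features and data distribution fixed.*

Let $\mathcal C(\theta,N)$ consist of all relabelings of the $N$-fold enlargements of $\mathcal M_{J,\theta'}$ with $\theta'\in[\theta/2,\theta]$. Below, $c$ and $C$ denote positive absolute constants.

**Theorem 5.2.** *Let $k\ge1$ be an integer, $J=4k$, $n\ge N$ and $\beta_n=pB/|\mathcal S|$. Every $(p,B)$-estimator satisfies*
$$\sup_{\mathcal C(\theta,N)}\mathbb E[(\hat v-v)^2]\ \ge\ \frac{c}{n\{1+k^2\beta_n^{k/(k+1)}/\theta\}+\theta^{-2}}. \tag{4}$$
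*In every regime with budget $\beta\in(0,\infty)$, the base MDP $\mathcal M_{4k,\theta}$ has*
$$\mathcal R^-\ge c\min\Big\{\bar{\mathcal V},\ \frac{\mathcal V}{k^3\beta^{k/(k+1)}}\Big\}. \tag{5}$$

For $k=\lceil\log(1/\beta)\rceil$, we have $\beta^{k/(k+1)}\le e\beta$. Theorems 4.1 and 5.2 then nearly match.

**Corollary 5.3.** *Let $0<\beta\le1/e$, $k=\lceil\log(1/\beta)\rceil$ and $0<\theta\le1/(8k)$. In every regime with budget $\beta$, the base MDP $\mathcal M_{4k,\theta}$ has*
$$c\min\Big\{\bar{\mathcal V},\frac{\mathcal V}{k^3\beta}\Big\}\le\mathcal R^-\le\mathcal R^+\le\min\Big\{\bar{\mathcal V},\frac{C\log(4k+1)\,\mathcal V}{\beta}\Big\}.$$

The finite-sample bound (4) also separates exponents in fixed dimension.

**Corollary 5.4.** *Fix $k\ge3$ and $J=4k$. There are constants $c_k,C_k>0$ such that the following holds for all small $\theta$, with $N=\lceil\theta^{-1-2/k}\rceil$. To achieve root mean squared error $c_k\theta$ throughout $\mathcal C(\theta,N)$:*

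1. *every $(p,B)$-estimator with $pB\le\theta^{-1/k}$ needs at least $\theta^{-2}$ samples;*
2. *an estimator with unrestricted memory needs at most $C_k\theta^{-1-2/k}\log(1/\theta)$ samples.*

Appendix C proves Proposition 5.1, Theorem 5.2 and Corollary 5.4.

## 6. Concluding Remarks

The efficiency gain from linear transitions has two parts. In the setting studied here, the part visible through the target-policy features of the next state costs logarithmic memory. Any fixed fraction of the remainder requires the product of passes and memory to be of the order of the state space.

Two questions remain. For intermediate budgets we do not know the exact variance of a general base MDP. Our proof also needs the passes to share one order, so it does not cover reshuffling or random access to the data.

## A. Information Bounds with Bounded Memory

### A.1. Gradients and the van Trees Inequality

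We first record two identities:
$$\sum_x\mu(x)\psi_f(x,y)\phi(x)^\top=f(y)I-C_f,\qquad C_f\mathbf 1_d=\sum_yf(y)\nu(y). \tag{6}$$
The first follows from the definition of $\Delta$. For the second, $\Delta(y)\nu(y)=\mathbb E_\mu\phi$ gives $P_\Delta(f)\mathbb E_\mu\phi=\sum_yf(y)\nu(y)$. Apply this to both $f$ and $1$. To obtain (3), evaluate the first identity at $y=\lambda(s)$, multiply by $\xi(s)$, sum over $s$, and use the second.

A *direction* is a map $\dot\nu$ with $\sum_y\dot\nu(y)=0$. Its score is $\phi(x)^\top\dot\nu(y)/P(y\mid x)$, and the derivative of $v$ along it is $\dot v=\gamma\Phi^\top\sum_y\dot\nu(y)V(y)$. Call $g$ a *gradient* if $\mathbb E[g\cdot\text{score}]=\dot v$ for every direction. By (6) and its merged version, $\psi_{\rm eff}$ and $\bar\psi_{\rm eff}$ are gradients.

The map
$$\dot\nu^*(y)=\gamma\Delta(y)^{-1}\{V(y)I-C_V\}^\top\Phi$$
sums to zero and has score $\psi_{\rm eff}$. Along it, both $\dot v$ and the Fisher information equal $\mathcal V$. Every gradient therefore satisfies $\mathbb E[g\psi_{\rm eff}]=\mathcal V$, and so
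$$\mathbb E[g^2]=\mathcal V+\mathbb E[(g-\psi_{\rm eff})^2]. \tag{7}$$
This proves (2). The same argument applies within the merged model.

We use the following form of the van Trees inequality (Gill & Levit, 1995). Consider a smooth family on a finite sample space, with fixed support and Fisher information $I(\theta)$. Let $v(\theta)$ be smooth, and let $\varrho$ be the squared-cosine density on an interval of length $w$. Every estimator satisfies
$$\int\mathbb E_\theta[(\hat v-v(\theta))^2]\varrho\,d\theta\ge\frac{(\int v'\varrho\,d\theta)^2}{\int I\varrho\,d\theta+40/w^2}. \tag{8}$$

### A.2. Reduction to Single Copies

Let $\nu_\theta$ be an affine family of base coefficients with positive transitions. Draw $Z_1,\dots,Z_N$ independently and uniformly from a subgroup of $G$ that is transitive on each type. Generate the data from $(\nu_\theta)_Z$.

The copy index of the *current* state is independent noise, so we absorb it into the seed. A sample is then $(x,y,i)$, where $(y,i)$ is the next state. We fix the seed, since all our bounds will be uniform in it.

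Let $\mathcal I(\theta)$ be the Fisher information of the final memory state given $Z$, averaged over $Z$. The value $v(\theta)$ does not depend on $Z$. Applying (8) for each $Z$, and then Jensen's inequality, bounds the Bayes risk from below by
$$\frac{(\int v'\varrho\,d\theta)^2}{\int\mathcal I\varrho\,d\theta+40/w^2}. \tag{9}$$
It remains to bound $\mathcal I$.

Cut the data into consecutive blocks of length $L\le n$, with the last possibly shorter. There are at most $2n/L$ blocks. Let $O_j$ be block $j$ and $T_j$ its score given $Z$. Let $\Pi_j$ list the $2p$ memory states that enter and leave it.

**Lemma A.1.** *We have $\mathcal I\le\sum_j\mathbb E[\mathbb E(T_j\mid\Pi_j,Z)^2]$. Moreover, there are nonnegative functions $a,b$ with*
$$\mathbb P(\Pi_j=\sigma\mid O_j,Z)=a(\sigma,O_j)\,b(\sigma,Z).$$

*Proof.* Let $E_j(\sigma)$ be the set of block contents that carry each entering state in $\sigma$ to the corresponding leaving state. By induction over passes, $\Pi_j=\sigma$ holds exactly when both of the following hold:

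- $O_j\in E_j(\sigma)$;
- the other blocks carry the initial state to the first entering state, and each leaving state to the next entering state.

The blocks are independent given $Z$, which proves the product formula.

Put $\Pi=(\Pi_j)_j$. For each attainable array $(\sigma_j)_j$, the same induction gives $\{\Pi=(\sigma_j)_j\}=\bigcap_j\{O_j\in E_j(\sigma_j)\}$. Hence the blocks remain independent given $(\Pi,Z)$, and
$$s_j:=\mathbb E(T_j\mid\Pi,Z)=\mathbb E(T_j\mid\Pi_j,Z).$$
For $j\ne j'$, conditional independence gives $\mathbb E[s_js_{j'}]=\mathbb E[T_jT_{j'}]=0$. The score of $\Pi$ is $\sum_js_j$, and the final state is a function of $\Pi$. The bound follows. $\square$

The next lemma treats one block. Information is measured in nats.

**Lemma A.2.** *Let $(W_i,Z_i)$, $i\le N$, be independent pairs, each with full support on a finite product set. Suppose that $\Pi$ takes at most $M$ values and that $\mathbb P(\Pi=\sigma\mid W,Z)=a(\sigma,W)b(\sigma,Z)$. Let $\ell_i(W_i,Z_i)$ have mean zero. Define*
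$$R_i=(\Pi,W_{<i},Z_{>i}),\qquad c_i=I(W_i;R_i\mid Z_i)+I(Z_i;R_i\mid W_i).$$
*Let $\mathcal H_i$ be the space of variables $f(R_i,W_i)+g(R_i,Z_i)$, and put*
$$\Lambda_i=\sup\{(\mathbb E[\ell_iF])^2:F\in\mathcal H_i,\ \mathbb E[F^2]\le1\}.$$
*Then*
$$\mathbb E\Big[\mathbb E\Big(\sum_i\ell_i\,\Big|\,\Pi,Z\Big)^2\Big]\le\sum_i\Lambda_i,\qquad\sum_ic_i\le2\log M .$$
*Furthermore, $\mathbb P(R_i=r\mid W_i=w,Z_i=z)$ has the form $a_i(r,w)b_i(r,z)$.*

*Proof.* Write $P_i$ for the law of the $i$th pair. The joint probability factors as
$$\Big[a(\sigma,w)\prod_{l>i}P_l(w_l,z_l)\Big]\ P_i(w_i,z_i)\ \Big[b(\sigma,z)\prod_{l<i}P_l(w_l,z_l)\Big].$$
Given $R_i$, the first bracket depends only on $(w_i,w_{>i})$, and the last only on $(z_i,z_{<i})$. Summing out $w_{>i}$ and $z_{<i}$ proves the final assertion. The factorization also shows that $W_{>i}-W_i-Z_i-Z_{<i}$ is a Markov chain given $R_i$.

Let $\zeta_i$ be $\ell_i$ minus its orthogonal projection onto $\mathcal H_i$. It is a function of $(R_i,W_i,Z_i)$, with conditional mean zero given $(R_i,Z_i)$ and given $(R_i,W_i)$. The Markov property strengthens this to
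$$\mathbb E(\zeta_i\mid\Pi,W_{<i},Z)=0,\qquad\mathbb E(\zeta_i\mid\Pi,W,Z_{>i})=0 .$$
Put $T=\sum_i\ell_i$ and $s=\mathbb E(T\mid\Pi,Z)$. The first identity makes $\zeta_i$ orthogonal to $s$, and to $\ell_l$ and $\zeta_l$ for $l<i$. The second makes it orthogonal to $\ell_l$ for $l>i$.

Thus $s,\zeta_1,\dots,\zeta_N$ are mutually orthogonal, with $\mathbb E[Ts]=\mathbb E[s^2]$ and $\mathbb E[T\zeta_i]=\mathbb E[\zeta_i^2]$. Bessel's inequality gives
$$\mathbb E[s^2]\le\mathbb E[T^2]-\sum_i\mathbb E[\zeta_i^2]=\sum_i\big(\mathbb E[\ell_i^2]-\mathbb E[\zeta_i^2]\big)=\sum_i\Lambda_i .$$

Finally, independence of the pairs gives
$$I(W_i;R_i\mid Z_i)\le I(W_i;\Pi\mid W_{<i},Z),\qquad I(Z_i;R_i\mid W_i)\le I(Z_i;\Pi\mid W,Z_{>i}).$$
By the chain rule, each right side sums to at most $\log M$. $\square$

To bound $\Lambda_i$, let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ be the Hellinger distance. Write $p_{wz}$ for the law of $R_i$ given $(W_i,Z_i)=(w,z)$. Write $p_{w\cdot}$ and $p_{\cdot z}$ for its laws given one coordinate. Since $h^2$ is at most the Kullback–Leibler divergence,
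$$\Gamma(w,z):=h(p_{wz},p_{\cdot z})+h(p_{wz},p_{w\cdot})\quad\text{satisfies}\quad\mathbb E[\Gamma^2]\le2c_i. \tag{10}$$

**Lemma A.3.** *For $F\in\mathcal H_i$, let $\Psi_{wz}=\mathbb E(F\mid w,z)$ and $Q_{wz}=\mathbb E(F^2\mid w,z)^{1/2}$. For any $w,w',z,z'$,*
$$|\Psi_{wz}-\Psi_{wz'}-\Psi_{w'z}+\Psi_{w'z'}|\le7\eta\,(Q_{wz}+Q_{wz'}+Q_{w'z}+Q_{w'z'}),$$
*where*
$$\eta=h(p_{wz'},p_{w'z'})+h(p_{w'z},p_{w'z'})\le\min\{3,\ \Gamma(w,z')+\Gamma(w',z)+\Gamma(w',z')\}.$$

*Proof.* The bound on $\eta$ follows from $h\le\sqrt2$ and the triangle inequality. The product form gives $p_{wz}p_{w'z'}=p_{wz'}p_{w'z}$ pointwise. Hence $h(p_{wz},p_{w'z'})=h(p_{wz'},p_{w'z})\le\eta$, and any two of the four laws are within distance $2\eta$.

Let $\rho$ be their pointwise minimum. For each of the four laws $P$,
$$\sum_{r:P(r)>0}\frac{(P(r)-\rho(r))^2}{P(r)}\le4\sum_r\big(\sqrt{P(r)}-\sqrt{\rho(r)}\big)^2\le4\cdot3\cdot(2\eta)^2\le49\eta^2 .$$
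For fixed $r$, the alternating sum of $F$ over the four corners is zero. We may therefore replace each $P$ by $P-\rho$ in the alternating sum of the $\Psi$'s. Cauchy–Schwarz at each corner completes the proof. $\square$

We now combine the lemmas. In one block, let $D=(x_t,\kappa(y_t),i_t)_t$ be the *coarse data*. It is independent of $Z$. Its Fisher information per sample is that of the merged model, which we denote by $\bar I(\theta)$.

Given $D$, put $W_i=(y_t:i_t=i)$. The pairs $(W_i,Z_i)$ are then independent and have full support. Let $\ell_i$ be the score of $W_i$ given $(D,Z_i)$. The block score is the score of $D$ plus $\sum_i\ell_i$, and this sum has mean zero given $D$.

Conditioning additionally on $D$ can only increase the second moments in Lemma A.1. Applying Lemma A.2 given $D$, with $M=2^{2pB}$, yields
$$\mathcal I(\theta)\le n\bar I(\theta)+\sum_{\rm blocks}\mathbb E\sum_i\Lambda_i,\qquad\text{with }\sum_ic_i\le3pB\text{ in each block}. \tag{11}$$
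Here $\Lambda_i$ and $c_i$ depend on $D$.

### A.3. Proof of Theorem 3.1

Take the merged version of the direction $\dot\nu^*$. Lift it to a direction $\dot\nu$ on $\mathcal Y$ by dividing it equally among the states of each type. For $\nu_\theta=\nu+\theta\dot\nu$, we have $v'(0)=\bar I(0)=\bar{\mathcal V}$. Restrict $\theta$ to a compact neighborhood of zero on which transitions are positive, and draw each $Z_i$ from $G$. Constants $K$ below depend only on the base MDP.

Fix a block and its coarse data. Let $m_i$ be the number of its samples with index $i$. We always have $\Lambda_i\le\mathbb E[\ell_i^2]\le Km_i$.

Suppose that $m_i=1$. The joint law $P_i(w,z)$ is bounded below by a positive constant, and $\ell_i$ is bounded. Both marginals of $P_i$ are uniform for every $\theta$; for $W_i$ this follows from transitivity. Hence $P_i\ell_i=\partial_\theta P_i$ has zero row and column sums. For any fixed $(w',z')$,
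$$\mathbb E[\ell_iF]=\sum_{w,z}P_i(w,z)\ell_i(w,z)\,(\Psi_{wz}-\Psi_{wz'}-\Psi_{w'z}+\Psi_{w'z'}).$$
If $\mathbb E[F^2]\le1$, then $Q_{wz}\le K$ everywhere. By (10), $\Gamma\le K\sqrt{c_i}$ everywhere. Lemma A.3 now gives $\Lambda_i\le Kc_i$.

The expected number of samples that share their index with another sample in the block is at most $L(L-1)/N$. By (11),
$$\mathcal I(\theta)\le n\bar I(\theta)+Kn\Big(\frac{pB}L+\frac{L-1}N\Big).$$
For $pB\le N\le n$, choose $L=\lceil\sqrt{pBN}\rceil$. This gives
$$\mathcal I(\theta)\le n\big\{\bar I(\theta)+K\sqrt{pB/|\mathcal S|}\big\}.$$
If $pB>N$, the same inequality follows from the information in the full sample, after increasing $K$.

For each $r>0$, all relabelings of $\nu_\theta$ lie in $\mathcal F_N(r)$ when $\theta$ is in a small interval that does not depend on $N$. Apply (9) on that interval, let $n\to\infty$, and then shrink the interval to zero. We obtain
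$$\mathcal R^-\ge\frac{\bar{\mathcal V}^2}{\bar{\mathcal V}+K\sqrt\beta}$$
when $\bar{\mathcal V}>0$. This is the second bound after renaming $K$, and the case $\bar{\mathcal V}=0$ is trivial. Using $\dot\nu^*$ and the information in the full sample gives $\mathcal R^-\ge\mathcal V$ in the same way. $\square$

## B. Proof of Theorem 4.1

**From $A$ to $v$.** The derivative of $\tilde v$ at $A$ is $\mathcal L(E)=\gamma\Phi^\top E(I-\gamma A)^{-1}\omega$. Linearity of $\psi_f$ in $f$ gives $\mathcal L(H)=\psi_{\rm eff}$. For $\xi\in\mathcal F_N(r)$, we have $\|A_\xi-A\|=O(r)$. For small $r$, Taylor's theorem therefore gives
$$\tilde v(\hat A)-v(\xi)=\mathcal L(\hat A-A_\xi)+O\big(r\|\hat A-A_\xi\|+\|\hat A-A_\xi\|^2\big).$$
In both constructions below, $\hat A-A_\xi$ is, given any training data, a sum of at most $n$ independent centered terms of size $O(1/n)$. Thus $\mathbb E\|\hat A-A_\xi\|^4=O(n^{-2})$ uniformly. Only the linear term contributes to $\mathcal R^+$.

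**The merged estimator.** Define $\bar H$ from the $\bar\psi_f$, and set
$$\hat A=A+\frac1n\sum_t\bar H(x_t,\kappa(s_t')).$$
This needs only the counts of the pairs $(x,\kappa)$, which take $O(\log n)$ bits. It is unbiased by the merged version of (3). Its linear term has variance at most $(\bar{\mathcal V}+O(r))/n$. Hence $\mathcal R^+\le\bar{\mathcal V}$.

**Memory used by Algorithm 1.** Take $q=1+\lfloor\log_2|\mathcal Y|/\beta\rfloor$, so that $q\beta>\log_2|\mathcal Y|$. There is then an $\epsilon>0$ such that, for large $n$, the labels of one chunk fit in $(1-2\epsilon)B$ bits.

Fix $m$. The counters for one part use $O((1+B/U)\log(m+1))$ bits. This is at most $\epsilon B$ if $U$ is a large enough constant. The table $n(x,y)$ uses $O(\log n)\le\epsilon B$ bits. So the algorithm is a $(p,B)$-estimator. Since $N=o(n)$, we also have $n'=(1+o(1))n/q$.

**Variance of Algorithm 1.** Let $z$ witness $\xi\in\mathcal F_N(r)$, and put $y_s=z_i^{-1}y$ for $s=(y,i)$. The uncapped count of $(x,s)$, divided by $m$, has mean $\mu(x)P(y_s\mid x)+O(r)$ and variance $O(1/m)$. Capping can only move it closer to $\mu(x)P(y_s\mid x)$.

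Since $\Sigma$ is invertible, distinct vectors $\nu(y)$ give distinct vectors $(\mu(x)P(y\mid x))_x$. For small $r$, Chebyshev's inequality shows that $\nu(\lambda(s))=\nu(y_s)$ except with probability $O(1/m)$. The function $\psi_{\rm eff}(x,y)$ depends on $y$ only through its type and $\nu(y)$. For an evaluation sample, it follows that
$$\mathbb E[\psi_{\rm eff}(x,\lambda(s'))^2]\le\mathcal V+O(r+1/m).$$

Let $\mathcal S_j=\bigcup_e\mathcal S_{e,j}$. These sets partition $\mathcal S$, and
$$\hat A=A+\frac1{n'}\sum_{j=1}^q\ \sum_{t\in\text{evaluation part of segment }j}H(x_t,\lambda(s_t'))\mathbf 1\{s_t'\in\mathcal S_j\}.$$
Given all training windows, the summands are independent, and $\hat A$ has mean $A_\xi$ by (3). Therefore
$$\mathbb E[\mathcal L(\hat A-A_\xi)^2]\le\frac{\mathcal V+O(r+1/m)}{n'}.$$
Let $n\to\infty$, then $r\to0$, and then $m\to\infty$. This gives $\mathcal R^+\le q\mathcal V$. $\square$

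## C. Proofs for the Explicit Family

### C.1. Proof of Proposition 5.1

All entries of $\nu$ are positive. For $u\in\mathbb R^{J+1}$,
$$u^\top\Sigma u=\frac1{2J}\sum_{j=1}^J\Big\{u_j^2+\frac{(u_0+u_j)^2}4\Big\}\ge\frac1{12J}\sum_{j=1}^J(u_0^2+u_j^2)\ge\frac{\|u\|_2^2}{12J}.$$

Let $\alpha_j$ be coordinate $j$ of $\sum_{y\ne0}\nu(y)$. For any coefficients, the Bellman equations for the two types give
$$v=\frac{\alpha_0}{1-(\alpha_1-\alpha_0)/2}. \tag{12}$$
In $\mathcal M_{J,\theta}$, we have $\alpha_0=\theta$ and $\alpha_j=\theta/J+(J-1)/(2J)\in[1/4,1/2]$ for $j\ge1$. The partial derivatives of (12) satisfy $\partial_0v\in[3/4,2]$ and $\partial_1v\in[0,\theta]$. In particular, $dv/d\theta\ge3/4$.

Put $\chi_{1/2}=2$ and $\chi_1=-1$. For a sample with probe $(j,\tau)$ and next state $y$, define
$$g_0=2J\chi_\tau\mathbf 1\{y=j\},\quad\bar g_0=2\chi_\tau\mathbf 1\{y\ne0\},\quad g_1=2J\,\mathbf 1\{(j,\tau)=(1,1),\ y\ne0\}.$$
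For every $\nu$, the means of $g_0$ and $\bar g_0$ equal $\alpha_0$, and the mean of $g_1$ equals $\alpha_1$. At $\mathcal M_{J,\theta}$,
$$\mathbb E[g_0^2]=10J\theta,\qquad|\bar g_0|\le4,\qquad\mathbb E[g_1^2]\le J .$$
The function $(\partial_0v)g_0+(\partial_1v)g_1$ is a gradient. By (7),
$$\sqrt{\mathcal V}\le2\sqrt{10J\theta}+\theta\sqrt J\le7\sqrt{J\theta}.$$
Using $\bar g_0$ in the merged model gives $\sqrt{\bar{\mathcal V}}\le9$.

Finally, $\mathbb P(y\ne0\mid j,\tau)$ lies in $[1/8,1/2]$, and its derivative in $\theta$ lies in $[0,1]$. Hence $\bar I\le10$. Cauchy–Schwarz gives $\bar{\mathcal V}\ge(3/4)^2/10\ge1/18$. $\square$

### C.2. Proof of Theorem 5.2

Identify $[J]$ with $\mathbb Z_J$. Let each $Z_i$ be a uniform cyclic shift of these states, leaving the initial state fixed. We apply (11) to the family $\mathcal M_{J,\theta}$.

**The conditional model.** Fix a block and its coarse data. Samples that move to a copy of the initial state have no remaining randomness. Suppose that there are $m$ other samples with index $i$. Represent them by $W_i=(u_1,\dots,u_m)$, where $u_t=y_t-j_t\in\mathbb Z_J$.

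Given $Z_i=z$, the $u_t$ are independent. Each equals $z$ with probability
$$\delta_t=\frac\theta{\theta+(J-1)b_t},\qquad b_t=(1-\tau_t)\theta+\frac{\tau_t}2\in\Big[\frac14,\frac12\Big],$$
and is otherwise uniform on the other values. Direct calculation gives
$$2\theta/J\le\delta_t\le1/J,\qquad0\le\partial_\theta\delta_t\le4/(J-1).$$
The conditional score is
$$\ell_i=\sum_t\partial_\theta\delta_t\,\frac{\mathbf 1\{u_t=Z_i\}-\delta_t}{\delta_t(1-\delta_t)}.$$
Thus $\Lambda_i\le\mathbb E[\ell_i^2]\le Cm/\theta$ for every $m$, and
$$\mathbb E[\ell_iF]=\sum_t\frac{\partial_\theta\delta_t}{1-\delta_t}\big\{\mathbb E(F\mid u_t=Z_i)-\mathbb E[F]\big\}. \tag{13}$$

**Copies with at most $k$ samples.** Let $1\le m\le k=J/4$ and $\mathbb E[F^2]\le1$. Call $(w,z)$ *clean* if no coordinate of $w$ equals $z$. Every clean pair has $P_i(w,z)\ge J^{-m-1}$.

Fix $t$ and build a random rectangle as follows.

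1. Draw $(w,z)$ from $P_i(\cdot\mid u_t=Z_i)$.
2. Draw $z'$ uniformly from the values that do not occur in $w$.
3. Draw $w'$ uniformly from $(\mathbb Z_J\setminus\{z,z'\})^m$.

The pairs $(w,z')$, $(w',z)$ and $(w',z')$ are clean. The marginal probabilities of $w$ are at most $(J-1)^{-m}$, and $z$ is uniform. Each of the three pairs therefore takes any given value with probability at most
$$(J-2)^{-m}(J-m)^{-1}\le3J^{-m-1}.$$
So each of their laws is at most $3P_i$.

In the notation of Lemma A.3, it follows that $\mathbb E[Q^2]\le3$ at each clean corner. By (10), $\mathbb E[\eta^2]\le54c_i$. At the remaining corner,
$$\mathbb E[Q_{wz}^2]=\mathbb E(F^2\mid u_t=Z_i)\le1/\delta_t .$$
Lemma A.3, together with $|\Psi|\le Q$ and $\eta\le3$, gives
$$|\Psi_{wz}|\le22\,(Q_{wz'}+Q_{w'z}+Q_{w'z'})+7\eta\,Q_{wz}.$$
Averaging over the rectangle and applying Cauchy–Schwarz yields
$$|\mathbb E(F\mid u_t=Z_i)|\le C\big(1+\sqrt{c_i/\delta_t}\big).$$
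Substituting into (13), we obtain
$$\Lambda_i\le C\frac{m^2}{J^2}\Big(1+\frac{Jc_i}\theta\Big)\le C\Big(m+\frac{kc_i}\theta\Big).$$

**Summing over copies.** A given sample shares its index with at least $k$ others in its block with probability at most $((L-1)/N)^k$. For copies with $m>k$, use $\Lambda_i\le Cm/\theta$. Then (11) and $\bar I\le10$ give
$$\mathcal I(\theta)\le Cn\Big[1+\frac1\theta\Big\{\frac{k\,pB}L+\Big(\frac{L-1}N\Big)^k\Big\}\Big].$$
If $pB\le N$, take $L=\lceil N(pB/N)^{1/(k+1)}\rceil\le N\le n$. Since $pB/N\le5k\beta_n$,
$$\mathcal I(\theta)\le Cn\big\{1+k^2\beta_n^{k/(k+1)}/\theta\big\}. \tag{14}$$
If $pB>N$, then (14) follows from the full-sample information bound $Cn(1+1/\theta)$.

Apply (9) on $[\theta/2,\theta]$, using $v'\ge3/4$. This proves (4). For the local statement, use an interval $[\theta-w,\theta]$ short enough to stay in $\mathcal F_N(r)$, and let $n\to\infty$. We get
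$$\mathcal R^-\ge c\min\big\{1,\ \theta/(k^2\beta^{k/(k+1)})\big\}.$$
Proposition 5.1 turns this into (5). $\square$

### C.3. Proof of Corollary 5.4

**Lower bound.** The assumptions give $\beta_n^{k/(k+1)}\le\theta$. For small $\theta$, we also have $N<\theta^{-2}$. An estimator may ignore samples, so (4) holds for every $n$ with $\max\{n,N\}$ in place of $n$. If $n<\theta^{-2}$, the worst-case mean squared error exceeds $c\theta^2/(2+k^2)$. Take $c_k^2=c/(2+k^2)$.

**Upper bound.** Use the first half of the data to label each state $(y,i)$ with $y\ne0$. Its label is the $j$ for which probe $(j,1)$ leads to it least often. The probability per sample is at most $\theta/(2J^2N)$ for the correct $j$, and equals $1/(4J^2N)$ for every other $j$. By Chernoff's bound, each label is wrong with probability at most $\theta$ once $n\ge C_kN\log(1/\theta)$.

On the second half, average $g_0$ and $g_1$, replacing $y$ in $g_0$ by the label of the next state. These averages are unbiased for $\alpha_0$ and $\alpha_1$ whatever the labels are. Their mean squared errors are $O_k(\theta/n)$ and $O_k(1/n)$, respectively.

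Clip both averages to $[0,1]$ and substitute them into (12). The resulting error is at most
$$4|\hat\alpha_0-\alpha_0|+2\theta|\hat\alpha_1-\alpha_1|.$$
The mean squared error is therefore $O_k(\theta/n)=o(\theta^2)$, which is below $c_k^2\theta^2$ for small $\theta$. $\square$
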